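# Universally Truthful Crowdsourcing under a Hard Budget: A Constant-Factor Larger Pool Nearly Replaces Knowledge of Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform that does not know its workers' costs must pay them for that information. Under a hard budget, this loses a constant fraction of the value even for additive objectives, and more when workers are complements. We prove that a constant-factor larger worker pool makes up for almost all of this loss. Each user has one private cost, and the objective is any monotone set function. For all $\varepsilon,\delta\in(0,1/2)$, we construct a prior-free, universally truthful mechanism that pays only hired users and never exceeds the budget. Its benchmark is a platform that knows all costs, but has only a $(1-\varepsilon)$ fraction of the budget and a random $1/C$ fraction of the pool. The mechanism reaches every value with at least the benchmark's probability, minus $\delta$. The factor $C=(1/\varepsilon)^{O(1/\delta)}$ does not depend on the number of users or on the objective. For monotone submodular objectives, including multi-task diffusion in social networks, a constant $C(\varepsilon)$ gives a $(1-\varepsilon)$ fraction of the benchmark's expected value. We also prove that $C\ge1/(\varepsilon+\delta)$ is necessary, and that a loss of $\Omega(1/C)$ is unavoidable for diffusion objectives even with small bids. The mechanism does not run in polynomial time.

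## I. Introduction

Mobile crowdsourcing (MCS) platforms buy work from users whose costs are private. Guo, Ni, Wu and Du [1] studied a platform that hires seed users to spread several tasks through a social network. Their Multi-Task Diffusion Maximization (MT-DM) problem asks for a truthful mechanism that maximizes task quality while its payments stay within a budget $D$. Their mechanism bounds the winning bids instead of the payments. They argue that the two should be close when there is enough competition. In their experiments the overpayment does fall as more users register, but it remains between 1.8 and 5.8 times the winning bids.

This raises a basic question: *how much larger must the pool be before private costs stop mattering?* There are three obstacles. First, on the same pool no truthful mechanism guarantees more than $1-1/e$ of the known-cost optimum, even for additive values and small bids [7]. For general objectives no constant ratio is possible [3]. Second, posted prices do not scale. A random price from a geometric grid matches a given user's cost with probability only about $\varepsilon/\log n$, where $n$ is the number of users. Third, a bound on expected payments does not give a hard budget. Cancelling the auction when it overspends destroys truthfulness, because one user's lower bid can raise the payments of all other winners.

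In this paper, we answer the question in the standard model of budget feasible mechanisms, where truthfulness and the budget must hold for every outcome of the coins.

- **Any monotone objective (Theorem 2).** A pool larger by a factor $C=(1/\varepsilon)^{O(1/\delta)}$ suffices to match the known-cost optimum for budget $(1-\varepsilon)D$, up to an additive $\delta$ in probability.
- **MT-DM (Corollary 1).** For monotone submodular objectives, a constant $C(\varepsilon)$ gives a $(1-\varepsilon)$ fraction of that benchmark in expectation. If all costs are at most $\varepsilon D$, it gives a $(1-3\varepsilon)$ fraction of the benchmark with the full budget.
- **Lower bounds (Theorems 3 and 4).** The first guarantee requires $C\ge1/(\varepsilon+\delta)$. For MT-DM with small bids and the full budget, no mechanism guarantees a ratio of $1-1/(600C)$.

Our mechanism does not start from a monotone allocation rule. It assigns a tentative team to every possible bid profile, and then forces monotonicity: a user who would be selected at a higher bid is hired at that higher price. Profiles that would cause overspending elsewhere lose their teams. The main work is to show that the true profile rarely loses its team. For this we perturb prices at every scale, using randomness that is redrawn whenever the profile changes at that scale.

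**Organization.** Section II reviews related work and Section III gives the model. Section IV presents a mechanism for hiring a team, and Section V bounds its failure probability. Section VI derives the main theorem. Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Work

*Budget Feasible Mechanisms.* Singer [3] introduced the model and later applied it [4] to influence maximization [2]. Constant ratios are known for submodular [3], [5] and XOS [6] objectives; see [8] for recent constants. For small bids and additive values, Anari, Goel and Nikzad [7] proved that $1-1/e$ is optimal. All of these results compare a mechanism with the optimum on the same pool.

*Overpayment and Competition.* Truthful mechanisms for hiring a team can overpay by a factor that grows with the team size [9]. Janson and Sorkin [10] analyzed the expected payment of the Vickrey–Clarke–Groves (VCG) mechanism under independent random costs. Bulow and Klemperer [11] showed that an extra buyer can replace knowledge of a regular prior. Later work extends this comparison to several items [12] and several units [13].

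*Techniques.* Lemma 3 uses Russo's formula [14], and a matroid form of that identity appears in [10]. Learning a target from discarded bidders comes from [15], [6]. Aggarwal et al. [16] designed offers jointly over all bid profiles in order to derandomize auctions. Our lower bounds use Myerson's virtual costs [17].

The closest works are [1], [7] and [11]. Our main theorem differs from them in three ways: (1) the objective may have arbitrary complementarities; (2) costs are adversarial, and the loss against a benchmark that knows them tends to zero as $C$ grows; and (3) this is achieved with truthfulness and the payment budget holding on every run.

## III. System Models & Problem Formulation

### A. Multi-Task Diffusion

Let $V_R$ be a set of $n$ registered users in a social network. In the model of [1], each hired user seeds a fixed set of tasks. Each task spreads by its own independent cascade, and each reached node contributes a location-dependent quality. The *multi-task diffusion function* $f(S)$ is the expected quality produced by $S\subseteq V_R$, averaged over the tasks. It is monotone and submodular [1, Theorem 2], and $f(\emptyset)=0$. Unless stated otherwise, we assume only that $f$ is public, nonnegative and monotone.

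### B. Reverse Auction Model

User $i$ has a private cost $c_i\ge0$ and submits a bid $b_i$. A mechanism returns a hired set $H$ and payments $p_i$. A user's utility is her payment minus her cost if hired. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$.

**Definition 1.** A randomized mechanism is *admissible* if the following hold for every outcome of its coins.

- Truthfulness: bidding $c_i$ is a dominant strategy.
- Individual rationality: $p_i\ge b_i$ for $i\in H$, and $p_i=0$ for $i\notin H$.
- Budget feasibility: $\sum_ip_i\le D$ for all bids.

### C. Problem Definition

Let $R_t$ contain each user independently with probability $t$, and let
$$\mathrm{OPT}(R,B)=\max\{f(S):S\subseteq R,\ c(S)\le B\}.$$
Our benchmark is $\mathrm{OPT}(R_{1/C},\cdot)$, and our guarantees hold for every fixed cost vector. If network users register independently at some rate $q$, then $R_{1/C}$ is distributed as the pool at rate $q/C$. The mechanism need not know $q$.

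We first solve the following problem.

**Problem 1 (Team hiring).** A public family $\mathcal F$ of subsets of $V_R$, called *teams*, is closed under supersets. Find an admissible mechanism that hires a team almost as often as $R_{1/C}$ contains a team of cost at most $(1-\varepsilon)D$.

## IV. Incentive Mechanism for Team Hiring

### A. Mechanism Design

Scale the costs so that $D=1$. Fix $\varepsilon,\delta\in(0,1/2)$ and put
$$\eta=\varepsilon/6,\qquad\gamma=\delta/256,\qquad t_0=\eta^{1/\gamma},\qquad\alpha_\ell=2^{-\ell-3}.$$
Let $h$ be the least positive integer such that
$$2^{-(h-1)/4}\le\eta,\qquad 2^{1-h}\le\eta\gamma,\qquad130\sum_{\ell\ge h}2^{-\ell/2}\le\frac\eta2,\tag{1}$$
$$3\sum_{m\ge h-1}2^{-m/4}+\sum_{\ell\ge h}4^{4\ell+17}\exp(-2^{\ell/2})\le\frac\delta2.\tag{2}$$
Then $h=O(\log(1/(\varepsilon\delta)))$. Choose an integer $L>h$ with $2^{1-L}\le\eta/n$. Only $L$ depends on $n$. All random choices below are made independently, before the bids are read.

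**Price lists.** User $i$ receives a multiplier $u_i\in(1/2,1]$, with $-\log_2u_i$ uniform on $[0,1)$. She also receives one of the $h+1$ lists of *levels*
$$\{0\},\ \{1\},\ \dots,\ \{h-1\},\ \{h,h+1,\dots,L\},$$
chosen uniformly. Her price at level $\ell$ is $u_i2^{-\ell}$.

A *profile* $z$ gives each user a level from her list or the symbol $\bot$. Its price vector is $x(z)_i=u_i2^{-z_i}$, with $x(z)_i=\infty$ if $z_i=\bot$. Inequalities between levels are never satisfied by $\bot$. The bids induce a profile: each user gets the largest level in her list whose price is at least her bid, or $\bot$ if there is none.

**Thinning.** Draw $t\in[t_0,1]$ with density $1/(t\ln(1/t_0))$, and draw $R=R_t$. For $x\in[0,\infty]^n$, define the *slack*
$$U(x)=\max\Big\{\eta,\ 1-\eta-\min_{S\in\mathcal F,\ S\subseteq R}x(S)\Big\}\in[\eta,1].$$
The function $U$ is nonincreasing and 1-Lipschitz in each coordinate.

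**Surcharges.** A *stage-$r$ surcharge*, for $h\le r\le L$, is the following random vector $\xi^r$. Draw $s,s'$ independently and uniformly from $[0,2^{-r/2}]$. Then set
$$\xi^r_j=\alpha_rP_j+\alpha_{r+1}P'_j,$$
where the $P_j\sim\mathrm{Poisson}(s)$ and $P'_j\sim\mathrm{Poisson}(s')$ are independent.

Let $z|_r$ be obtained from $z$ by replacing each level $z_i$ with $\min\{z_i,r+1\}$. For each $r$ and each possible value of $z|_r$, draw an independent stage-$r$ surcharge $\xi^r(z|_r)$. For $m\ge h-1$, put
$$x^m(z)=x(z)+\sum_{r\le m}\xi^r(z|_r).$$
Sums over stages always range within $\{h,\dots,L\}$. Thus $x^{h-1}=x$, and $x^m=x^L$ for $m\ge L$.

**Tentative teams.** A profile $z$ is *calm* if
$$U(x^m(z))-U(x^L(z))\le2^{-m/4}\quad\text{for all }m\ge h-1.\tag{3}$$
If $z$ is calm and $U(x^L(z))>\eta$, let $Q(z)$ be a team in $R$ that is cheapest under $x^L(z)$, with ties broken in a fixed order. Otherwise let $Q(z)=\emptyset$.

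**Claims.** Let $(\ell,z_{-j})$ denote $z$ with user $j$ moved to level $\ell$. The pair $(j,\ell)$ is a *claim on $z$* if
$$h\le\ell<z_j\quad\text{and}\quad j\in Q(\ell,z_{-j}).$$
Its *source* is the profile $(\ell,z_{-j})$. So a claim records that $j$ would be selected at a higher price. Let $N_\ell(z)$ be the number of level-$\ell$ claims on $z$. A level-$\ell$ claim on $z$ is *excessive* if
$$\sum_{r=h}^{\ell}2^{-r}N_r(z)>U(x(z)).\tag{4}$$

> **Algorithm 1: TEAM$(\mathcal F,\varepsilon,\delta)$**
>
> 1. Draw the price lists, the set $R$ and all surcharges. Compute $Q(z)$ for every profile $z$.
> 2. Put $S(z)=\emptyset$ if $z$ is the source of an excessive claim. Otherwise put $S(z)=Q(z)$.
> 3. Read the bids, and let $z$ be the profile they induce.
> 4. For each user $i$, let $\theta_i=\max\{u_i2^{-\ell}:\ell\text{ in her list},\ i\in S(\ell,z_{-i})\}$, with $\max\emptyset=-\infty$.
> 5. Hire $i$ and pay her $\theta_i$ if and only if $b_i\le\theta_i$.

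The hired set always contains $S(z)$.

### B. Mechanism Analysis

**Lemma 1.** *TEAM is truthful and individually rational for every outcome of its coins.*

*Proof.* The price $\theta_i$ does not depend on $b_i$. User $i$ is hired at that price exactly when she bids at most $\theta_i$. ∎

**Lemma 2.** *TEAM never pays more than $1$.*

*Proof.* Let $z$ be the induced profile. Suppose $j$ is hired at price $u_j2^{-\ell}$, so that $\ell\le z_j$. If $\ell=z_j$, then $j\in Q(z)$. Otherwise $(j,\ell)$ is a claim on $z$. This claim is not excessive, because its source kept its team.

Apply (4) to a non-excessive claim of the largest level. It shows that users of the second kind receive at most $U(x(z))$ in total. If $Q(z)\ne\emptyset$, then (3) with $m=h-1$ and (1) show that users of the first kind receive at most
$$x^L(z)(Q(z))=1-\eta-U(x^L(z))\le1-U(x(z)).$$
If $Q(z)=\emptyset$, they receive nothing. In both cases the total is at most $1$. ∎

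## V. Failure Probability Estimation

Fix the price lists, and let $w$ be the profile induced by the true costs. We must show that $w$ is usually calm and is rarely the source of an excessive claim. The bounds must not depend on $n$ or $L$.

### A. Thinning and Smoothing

Let $\Delta_j(x)\ge0$ be the decrease in $U(x)$ when $x_j$ is raised to $\infty$. Separating the teams that contain $j$ from the others gives, for $\alpha\ge0$,
$$U(x)-U(x+\alpha e_j)=\min\{\alpha,\Delta_j(x)\}.\tag{5}$$

**Lemma 3.** *For every fixed $x$, $\ \mathbb E_R\big[\sum_j\Delta_j(x)/U(x)\big]\le\gamma$.*

*Proof.* For any set function $A$, differentiating the product measure gives Russo's formula
$$t\frac{d}{dt}\mathbb E\,A(R_t)=\mathbb E\sum_{j\in R_t}\big[A(R_t)-A(R_t\setminus\{j\})\big].\tag{6}$$
Take $A=\ln U(x)$, regarded as a function of $R$. Each summand is $-\ln(1-\Delta_j/U)\ge\Delta_j/U$, and $\Delta_j=0$ for $j\notin R$. Integrate against the density of $t$. Since $A\in[\ln\eta,0]$, the result is at most $\ln(1/\eta)/\ln(1/t_0)=\gamma$. ∎

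Define
$$\Phi_\ell(x)=\sum_j\min\{\alpha_\ell,\Delta_j(x)\},\qquad\Gamma_\ell(x)=\mathbb E\big[(\Phi_\ell-\Phi_{\ell+1})(x+\xi^\ell)\mid R\big]\ge0.$$
Here and below, $\xi^r$ without an argument denotes a fresh independent surcharge.

**Lemma 4.**

*(a) For fixed $x$ and $m\ge h-1$, in expectation over $R$ and the surcharges,*
$$\mathbb E\Big|U(x)-U\Big(x+\sum_{r>m}\xi^r\Big)\Big|\le3\cdot2^{-m/2}.$$

*(b) There is a signed measure $\kappa_\ell$ of total variation at most $4\cdot2^{\ell/2}$, not depending on $x$ or $R$, such that*
$$\Gamma_\ell(x)=\int U(x+y)\,d\kappa_\ell(y).$$

*Proof.* Fix $R$, and let $F(s,s')$ be the expectation of $U(x+\xi^\ell)$ given the two rates. Differentiating the Poisson probabilities and using (5) gives
$$\partial_sF=-\mathbb E[\Phi_\ell(x+\xi^\ell)\mid s,s'],\qquad\partial_{s'}F=-\mathbb E[\Phi_{\ell+1}(x+\xi^\ell)\mid s,s'].$$

(a) By Lemma 3 and $U\le1$, the average of each derivative over $R$ lies in $[-1,0]$. So stage $\ell$ lowers the expected slack by at most $\mathbb E[s+s']=2^{-\ell/2}$, from any starting vector. Sum this over the stages after $m$.

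(b) Put $\sigma=2^{-\ell/2}$. Averaging the two derivatives over the rates gives
$$\Gamma_\ell(x)=\frac1\sigma\mathbb E_{s'}[F(0,s')-F(\sigma,s')]-\frac1\sigma\mathbb E_s[F(s,0)-F(s,\sigma)].$$
Each of the four terms integrates $U(x+\cdot)$ against a fixed probability measure. ∎

Part (b) is the purpose of the surcharges. Changing one price by $d$ can change every $\Delta_j$ by $d$, but it changes $\Gamma_\ell$ by at most $4\cdot2^{\ell/2}d$.

### B. Counting Claims

For $h\le\ell\le L$, put
$$m(\ell)=4\ell+16,\qquad\mu_\ell=\mathbb E_{\text{fresh}}\,\Gamma_\ell\Big(x^{\ell-1}(w)+\sum_{\ell<r\le m(\ell)}\xi^r\Big).$$
The random variable $\mu_\ell$ depends on $R$ and on the surcharges of $w$ before stage $\ell$.

A *lowering at $i$* is a profile $z$ with $z_{-i}=w_{-i}$ and $z_i>w_i\ge h$, where $i\in Q(w)$. The claims with source $w$ are exactly the claims $(i,w_i)$ on lowerings at $i$.

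**Lemma 5.** *Fix $\ell$. With probability at least $1-4^{4\ell+17}\exp(-2^{\ell/2})$, every lowering $z$ at a user $i$ with $w_i\ge\ell$ satisfies*
$$2^{-\ell}N_\ell(z)\le32\mu_\ell+130\cdot2^{-\ell/2}.$$

*Proof.* Write $m=m(\ell)$. Condition on $R$ and on all surcharges $\xi^r(w|_r)$. This fixes $Q(w)$ and $\mu_\ell$.

*Step 1: few representatives.* For a lowering $z$ at $i$ with $w_i\ge\ell$, define
$$\bar z=\begin{cases}w&\text{if }w_i>m,\\(\min\{z_i,m+1\},w_{-i})&\text{otherwise.}\end{cases}$$
This profile has the following properties.

- $\bar z|_r=z|_r$ for $r\le m$, and $\bar z|_r=w|_r$ for $r<\ell$.
- $x(\bar z)$ differs from $x(z)$ only in coordinate $i$, by at most $2^{-m-1}$.
- $x(\bar z)$ differs from $x(w)$ only in coordinate $i$, by at most $2^{-\ell}$.

A member of $Q(w)$ with $w_i\le m$ has price above $2^{-m-1}$, so there are at most $2^{m+1}$ such members. Hence there are at most $1+2^{m+1}(m+1)\le4^{m+1}$ representatives $\bar z$.

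*Step 2: the representative controls the claims.* Let $J=\{j:w_j>\ell\}$. For $j\in J$, put
$$y^j=x(\bar z)+\sum_{r\le m}\xi^r\big((\ell,\bar z_{-j})|_r\big),\qquad Y_j=\mathbf 1[\Delta_j(y^j)\ge\alpha_\ell].$$
These depend on $z$ only through $\bar z$. We show that $Y_j=1$ whenever $(j,\ell)$ is a claim on $z$.

Let $z'=(\ell,z_{-j})$ be the source, so $z'$ is calm and $j\in Q(z')$. Put $y=x(z)+\sum_{r\le m}\xi^r(z'|_r)$. This is $x^m(z')$ with coordinate $j$ lowered by at least $u_j2^{-\ell-1}\ge2^{-\ell-2}$. Evaluating the team $Q(z')$ at $y$ gives
$$U(y)\ge U(x^L(z'))+2^{-\ell-2}.$$
On the other hand, (3) gives
$$U(y)-\Delta_j(y)\le U(x^m(z'))\le U(x^L(z'))+2^{-\ell-4}.$$
So $\Delta_j(y)\ge3\cdot2^{-\ell-4}$. By Step 1, $y^j$ differs from $y$ in at most one coordinate, by at most $2^{-m-1}$. Therefore $\Delta_j(y^j)\ge3\cdot2^{-\ell-4}-2^{-m}\ge\alpha_\ell$.

The only possible level-$\ell$ claimant outside $J$ is $i$. Thus
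$$N_\ell(z)\le1+\sum_{j\in J}Y_j.$$

*Step 3: independence.* Fix $\bar z$. For $r<\ell$ and $j\in J$, we have $(\ell,\bar z_{-j})|_r=w|_r$. For $r\ge\ell$, the profiles $(\ell,\bar z_{-j})|_r$ with $j\in J$ differ from each other and from $w|_r$. Indeed, coordinate $j$ equals $\ell$ in the $j$-th of them and exceeds $\ell$ in all the others.

So the $Y_j$ are conditionally independent, and every $y^j$ has the law of
$$x(\bar z)+\sum_{r<\ell}\xi^r(w|_r)+\sum_{\ell\le r\le m}\xi^r.$$

*Step 4: concentration.* For every $\Delta\ge0$,
$$2^{-\ell}\,\mathbf 1[\Delta\ge\alpha_\ell]\le16\big(\min\{\alpha_\ell,\Delta\}-\min\{\alpha_{\ell+1},\Delta\}\big).$$
Let $Y=\sum_{j\in J}Y_j$. Sum this inequality over $j$, and use Lemma 4(b) to replace $x(\bar z)$ by $x(w)$. This gives
$$2^{-\ell}\,\mathbb EY\le16\big(\mu_\ell+4\cdot2^{\ell/2}\cdot2^{-\ell}\big)=16\mu_\ell+64\cdot2^{-\ell/2}.$$
By independence, $\mathbb Ee^Y\le e^{2\mathbb EY}$. Hence $Y\le2\mathbb EY+2^{\ell/2}$, except with probability $\exp(-2^{\ell/2})$. A union bound over the representatives completes the proof. ∎

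**Lemma 6.** $\mathbb E\big[\sum_{\ell=h}^L\mu_\ell/U(x(w))\big]\le2\gamma$.

*Proof.* Define $\mu'_\ell$ like $\mu_\ell$, but with fresh surcharges at all stages $r>\ell$. Write $\Gamma_\ell$ as in Lemma 4(b), and apply Lemma 4(a) under the integral. This is allowed because the surcharges are independent of $R$. We get
$$\mathbb E|\mu_\ell-\mu'_\ell|\le4\cdot2^{\ell/2}\cdot3\cdot2^{-m(\ell)/2}\le2^{-\ell}.$$

The variable $\mu'_\ell$ is the conditional expectation of $(\Phi_\ell-\Phi_{\ell+1})(x^L(w))$, given $R$ and the surcharges of $w$ before stage $\ell$. Also, $U(x(w))$ is determined by $R$ and is at least $U(x^L(w))$. So the sum telescopes, and Lemma 3 gives
$$\mathbb E\,\frac{\sum_\ell\mu'_\ell}{U(x(w))}\le\mathbb E\,\frac{\sum_j\Delta_j(x^L(w))}{U(x^L(w))}\le\gamma.$$
The remaining error is at most $2^{1-h}/\eta\le\gamma$, by (1). ∎

**Theorem 1.** *Let $C_0=(h+1)/(\eta t_0)=(1/\varepsilon)^{O(1/\delta)}$. TEAM is admissible, and for every family of teams and every cost vector,*
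$$\Pr[H\in\mathcal F]\ge\Pr\big[R_{1/C_0}\text{ contains a team of cost at most }(1-\varepsilon)D\big]-\delta.$$

*Proof.* Admissibility follows from Lemmas 1 and 2.

Fix the price lists. By Lemma 4(a), Markov's inequality, Lemma 5 and (2), with probability at least $1-\delta/2$ the profile $w$ is calm and the bound of Lemma 5 holds at every level. By Lemma 6, the inequality $32\sum_\ell\mu_\ell\le U(x(w))/2$ fails with probability at most $128\gamma=\delta/2$.

Suppose all these events occur. By (1), every lowering $z$ at a user $i$ satisfies
$$\sum_{\ell=h}^{w_i}2^{-\ell}N_\ell(z)\le\frac{U(x(w))}2+\frac\eta2\le U(x(w))\le U(x(z)).$$
So no claim with source $w$ is excessive. Thus, with probability at least $1-\delta$, the profile $w$ is calm and $S(w)=Q(w)$.

Now let the lists be random. Call a user with $c_i\le1-\varepsilon$ *well priced* if $x(w)_i\le(1+\eta)c_i+\eta/n$.

- If $c_i\ge2^{-L}$, then some price $u_i2^{-\ell}$ with $0\le\ell\le L$ lies in $[c_i,(1+\eta)c_i]$ with probability $\log_2(1+\eta)\ge\eta$.
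- If $c_i<2^{-L}$, then the price at level $L-1$ lies in $[c_i,\eta/n]$.

The required level is in her list with probability $1/(h+1)$. Given $t$, each such user is therefore well priced and in $R$ with probability at least $1/C_0$, independently of the others.

Suppose these users contain a team of cost at most $1-\varepsilon$. Its price under $x(w)$ is at most $1-\varepsilon+2\eta$, so $U(x(w))\ge3\eta$. If $w$ is calm, then $U(x^L(w))\ge2\eta$ and $Q(w)$ is a team. If also $S(w)=Q(w)$, then $H$ is a team. ∎

## VI. Final Procedure

To maximize a monotone function $f$, we learn a target from a sample. Let $C_0$ be the constant of Theorem 1 for $(\varepsilon,\delta/2)$. Put $K=\lceil2/\delta\rceil$ and $C=KC_0+1$.

- Place each user in a sample $A$ independently with probability $1/C$. Sampled users are never hired or paid.
- Compute $v_A=\mathrm{OPT}(A,(1-\varepsilon)D)$ from their bids.
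- Run TEAM on $V_R\setminus A$, with $\mathcal F=\{S:f(S)\ge v_A\}$ and parameters $(\varepsilon,\delta/2)$.

**Theorem 2 (Main Theorem).** *For all $\varepsilon,\delta\in(0,1/2)$ there is $C=(1/\varepsilon)^{O(1/\delta)}$ with the following property. For every monotone $f$, the procedure above is admissible, and for every cost vector and every $v$,*
$$\Pr[f(H)\ge v]\ \ge\ \Pr\big[\mathrm{OPT}(R_{1/C},(1-\varepsilon)D)\ge v\big]-\delta.\tag{7}$$

*Proof.* Sampled users have utility zero whatever they bid, and the other users cannot affect $\mathcal F$. So the procedure is admissible.

Let $R'$ contain each user outside $A$ independently with probability $1/C_0$. A user then lies in $R'$ with probability $(1-1/C)/C_0=K/C$. Split $R'$ uniformly at random into $K$ parts. These parts and $A$ are exchangeable, so $v_A$ strictly exceeds the optimum of every part with probability at most $1/(K+1)\le\delta/2$.

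Theorem 1, applied conditionally on $A$, now gives $\Pr[f(H)<v_A]\le\delta$. Since $v_A$ has the law of the benchmark, (7) follows. ∎

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$ there is $C=(1/\varepsilon)^{O(\varepsilon^{-3})}$ with the following property. For every monotone submodular $f$ with $f(\emptyset)=0$, and in particular for MT-DM, some admissible mechanism satisfies*
$$\mathbb Ef(H)\ge(1-\varepsilon)\,\mathbb E\,\mathrm{OPT}(R_{1/C},(1-\varepsilon)D).$$
*If all costs are at most $\varepsilon D$, then $\mathbb Ef(H)\ge(1-3\varepsilon)\,\mathbb E\,\mathrm{OPT}(R_{1/C},D)$.*

*Proof.* With probability $\varepsilon/2$, pay $D$ to the user of largest singleton value among those bidding at most $D$, breaking ties by index. Call this value $v^*$, with $v^*=0$ if there is no such user. Otherwise run Theorem 2 with $\delta=\varepsilon^3/48$. This mechanism is admissible.

Let $X(R)=\mathrm{OPT}(R,(1-\varepsilon)D)$, $X=X(R_{1/C})$ and $\omega=\mathbb EX$. If $v^*\ge2\omega/\varepsilon$, the first branch alone suffices. So assume $v^*<2\omega/\varepsilon$.

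Let $O$ attain $X(R)$. The difference $X(R)-X(R\setminus\{i\})$ is at most $f(O)-f(O\setminus\{i\})$. By submodularity, these differences are at most $v^*$ each and sum to at most $X(R)$. The Efron–Stein inequality [18, Theorem 3.1] bounds the variance by the expected sum of their squares. Hence $\mathbb EX^2\le\omega^2+v^*\omega\le3\omega^2/\varepsilon$.

By (7), the second branch has expected value at least
$$\omega-\int_0^\infty\min\{\delta,\mathbb EX^2/v^2\}\,dv=\omega-2\sqrt{\delta\,\mathbb EX^2}\ge(1-\varepsilon/2)\,\omega.$$
This proves the first claim.

For the second claim, take a set of cost at most $D$, and weight its members by their marginal values in some fixed order. By submodularity, every subset is worth at least its weight. Sort the members by decreasing weight per cost, and keep the longest prefix of cost at most $(1-\varepsilon)D$. This prefix is the whole set or costs more than $(1-2\varepsilon)D$. It therefore keeps a $(1-2\varepsilon)$ fraction of the value. ∎

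**Running time.** Algorithm 1 takes exponential time. For small $\varepsilon$, the guarantee of Corollary 1 cannot be achieved in polynomial time unless NP = RP, even with known costs. After cloning every user many times, it would approximate maximum coverage better than $1-1/e$ [19].

## VII. Lower Bounds on the Pool Size

The bounds in this section hold for a larger class of mechanisms. Call a mechanism *weakly admissible* if it is truthful, individually rational and budget feasible in expectation over its coins.

Both bounds use one network with a single task. There are $M$ disjoint groups of $k$ users, all of quality zero. For each tuple in $[k]^M$ there is a further node of quality $k^{-M}$. User $l$ of group $j$ has an edge of probability one to every tuple whose $j$-th entry is $l$. If $S$ contains a fraction $\rho_j$ of group $j$, then
$$f(S)=1-\prod_{j=1}^M(1-\rho_j).\tag{8}$$

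**Lemma 7** (after [17]). *Suppose that, given the other costs, $c_i$ has a positive density $\pi$ on a bounded interval, or positive masses $\pi$ on a finite set of consecutive integers. Let $\Pi(c_i)$ be the mass strictly below $c_i$, and define the virtual cost $\varphi_i=c_i+\Pi(c_i)/\pi(c_i)$. Then every weakly admissible mechanism satisfies $\mathbb E\sum_{i\in H}\varphi_i\le D$.*

*Proof.* Fix the other costs. By truthfulness and individual rationality, the utility at $c_i$ is at least the integral, or sum, of the hiring probability over the higher costs in the support. Averaging over $c_i$ and exchanging the order gives $\mathbb Ep_i\ge\mathbb E[\varphi_i\mathbf 1_{i\in H}]$. ∎

### A. Reaching a Target

**Theorem 3.** *Let $C>1$. If $(1-\varepsilon)(1-\delta)>1-1/C$, then for some multi-task diffusion function and budget, no weakly admissible mechanism satisfies (7) for all costs. In particular, (7) requires $C\ge1/(\varepsilon+\delta)$.*

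*Proof.* Choose $\beta$ with $1-1/C<\beta<(1-\varepsilon)(1-\delta)$. For a large integer $\Lambda$, put $B=\lfloor\beta\Lambda\rfloor$ and $D=B/(1-\varepsilon)$. On vectors $c\in\mathbb Z_{\ge0}^k$ with sum $|c|\le B$, define $\pi(0)=1$ and, for $c\ne0$,
$$\pi(c)=\frac1{\Lambda-|c|}\sum_{i=1}^k\sum_{y<c_i}\pi(y,c_{-i}).$$
Draw the costs of each group independently, with probabilities proportional to $\pi$. By construction, the virtual costs of a group sum to exactly $\Lambda$, unless all its costs are zero.

Let $Z_j$ be the mass of $\{|c|\le j\}$. Each vector of sum below $j$ can be raised to sum $j$ in exactly one way per coordinate. So $Z_j=Z_{j-1}(1+k/(\Lambda-j))$, and $Z_B\to(1-\beta)^{-k}$ as $\Lambda\to\infty$. Fix $\Lambda$ with $Z_B\ge(1-\beta)^{-k}/2$, and take $M=\lceil kC^k\rceil$. Some group has all costs zero with probability at most $2M(1-\beta)^k$, which is $o(1)$ as $k\to\infty$.

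By (8), $f(H)=1$ requires a whole group. Lemma 7 therefore gives
$$\Pr[f(H)=1]\le D/\Lambda+o(1)\le\beta/(1-\varepsilon)+o(1).$$
However, every group costs at most $(1-\varepsilon)D$, and $R_{1/C}$ contains a whole group with probability at least $1-e^{-k}$. Since $\beta/(1-\varepsilon)<1-\delta$, (7) fails at $v=1$ for some cost vector when $k$ is large. ∎

For team hiring with $\delta=0$ and a budget that holds only in expectation, the threshold $C=1/\varepsilon$ is exact. Draw $t\in[1/C,1]$ with density $1/((C-1)t^2)$, and run VCG on $R_t$ with an outside option of price $(1-\varepsilon)D$. Let $g(t)$ be the expected cost of the cheapest option. By (6), the expected payment at rate $t$ is at most $g(t)-tg'(t)$. Its average over $t$ is $(Cg(1/C)-g(1))/(C-1)$, which is at most $D$ when $C\ge1/\varepsilon$.

### B. Expected Value with Small Bids

**Theorem 4.** *For every $C\ge1$ and $\vartheta>0$, there are a multi-task diffusion function and a budget $D$ with the following property. For every weakly admissible mechanism, some cost vector with $\max_ic_i\le\vartheta D$ satisfies*
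$$\mathbb Ef(H)<\Big(1-\frac1{600C}\Big)\,\mathbb E\,\mathrm{OPT}(R_{1/C},D).$$

*Proof.* A mechanism can now gain from hiring part of a group. We therefore need a distribution that spreads the virtual cost over the members of each group.

*The distribution.* Put $\lambda=1/(33C)$ and $D=3/8-\lambda/16$. Let $g(y)=y$ for $y\ge1$ and $g(y)=1+\ln y$ for $y<1$. For $y\in(0,3]^k$, define
$$d=2-\frac1k\sum_ig(y_i),\qquad\bar d=\min\{d,\tfrac12\},\qquad a=\frac{\bar d}{1-\bar d},\qquad\Psi=(\bar d\,e^{-2\bar d})^{-k}.$$
Each group independently draws $y$ from $\{d\ge\lambda\}$, with density proportional to $\pi=\Psi/a$. Its costs are $c_i=(1/4+y_i/16)/k$, which are at most $\vartheta D$ for large $k$.

*Virtual costs.* We have $g'(y_i)\min\{y_i,1\}=1$. So, almost everywhere,
$$\frac{\partial}{\partial y_i}\big(\Psi\min\{y_i,1\}\big)\le\Psi\,(1/\bar d-2)+\Psi=\pi.$$
Integrating from $y_i=0$ gives
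$$\varphi_i\ge\frac{1/4+\zeta_i/16}{k},\qquad\text{where }\zeta_i=y_i+a\min\{y_i,1\}\in[0,4].$$

Call a group *exceptional* if $d>1/2$. In every other group, $\zeta_i\ge g(y_i)+d$ for all $i$. For $y_i\ge1$ this holds because $a\ge d$. For $y_i<1$,
$$\zeta_i-g(y_i)\ge\tfrac12(1-y_i)^2+ay_i\ge a-\tfrac12a^2\ge\frac a{1+a}=d.$$
So in every non-exceptional group the $\zeta_i$ have average at least $2$.

*The benchmark.* Call a group *cheap* if $y\in[1,3]^k$ and $\lambda\le d\le2\lambda$. A cheap group costs at most $D$. For large $k$ the cheap region has volume at least $1/2$, by the law of large numbers on the unit cube with all center coordinates $2-3\lambda/2$. Its $\pi$-mass is therefore at least $(2\lambda)^{-k}/2$. The exceptional region has $\pi$-mass at most $(6e)^k$.

Take $M=\lceil kC^k/\Pr[\text{cheap}]\rceil$. Then $R_{1/C}$ contains a whole cheap group with probability at least $1-e^{-k}$, so the benchmark averages $1-o(1)$. The expected number of exceptional groups is at most $4k(12eC\lambda)^k=o(1)$.

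*The mechanism.* Suppose no group is exceptional. We claim that every set $S$ satisfies
$$1-f(S)+\varphi(S)\ge3/8.\tag{9}$$

First suppose some $\rho_j\ge1/2$. Put $\tau=1-\rho_j$ and $\Sigma=\sum_{l\ne j}\rho_l$. Group $j$ contributes at least $(1-\tau)/4+(2-4\tau)/16=3/8-\tau/2$ to $\varphi(S)$. The remaining terms of (9) are at least
$$\tau\max\{1-\Sigma,0\}+\Sigma/4\ge\min\{\tau,1/4\}\ge\tau/2.$$

Otherwise all $\rho_j<1/2$, so $1-\rho_j\ge4^{-\rho_j}$. With $\Sigma=\sum_j\rho_j$, the left side of (9) is at least $4^{-\Sigma}+\Sigma/4$. This is at least $3/8$, as one sees by splitting the range at $\Sigma=1/2$, $1$ and $3/2$. This proves (9).

By (9) and Lemma 7, on average over the costs,
$$\mathbb Ef(H)\le\frac58+D+o(1)=1-\frac1{528C}+o(1).$$
For large $k$, some cost vector in the support satisfies the stated inequality. ∎

## VIII. Conclusion & Future Work

For every monotone objective with one private cost per user, a constant-factor larger pool nearly replaces knowledge of the costs. This holds with universal truthfulness and a budget that is never exceeded. For MT-DM, it shows that competition can make hard budgets almost free, although the mechanism that achieves this is not the greedy auction of [1].

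Three questions remain open. The first is the optimal pool factor, which lies between $1/(\varepsilon+\delta)$ and $(1/\varepsilon)^{O(1/\delta)}$. The second is whether the theorem extends to users with a separate private cost for each bundle of tasks. The third is whether a polynomial-time version can preserve the ratio of a given approximation algorithm.
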